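\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\regret}{\mathfrak{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Ledger}{\textsc{Ledger}}
\newcommand{\Tilt}{\textsc{Tilt}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{{\sc Ledger}: Optimal Horizon-Free Dynamic Regret for\\
Outlier Oblivious Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
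We consider online optimization of strongly convex, non-Lipschitz losses on an
unbounded domain when an unknown number $k$ of the $T$ rounds are outliers.
Barik, Krishna and Tan bounded the dynamic regret on the clean rounds by
$\calO(\sqrt{VT}+V+\sqrt{T\log T}+k)$, where $V$ is the path length of the clean
minimizers and the coefficient of $k$ grows with the size of the corruptions.
Under the same protocol we obtain $\calO(1+V+k)$, for arbitrary corruptions and
without knowing any problem parameter. We also determine, up to constant factors,
the trade-off that arises when neither $k$ nor the norm of the minimizers is
known. For every regret budget $A(k)$ of at least polynomial growth, our algorithm
matches a lower bound in all parameters simultaneously. Finally, for a learner
that sees only the direction of one gradient per round, we obtain
$\calO(\log T+T^{1/3}(V\log T)^{2/3}+k)$, again for arbitrary corruptions and with
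no parameters. In high dimension this is optimal in $T$, $V$ and $k$ among
deterministic learners, up to logarithmic factors.
\end{abstract}

\section{Introduction}

A learner that follows a changing data stream must decide what to do when an
observation points far from its current action. The environment may have moved, in
which case delay is costly. The observation may also be false, in which case
following it is costly. On an unbounded domain neither cost has an a priori limit.
This paper determines how well the two can be balanced.

\paragraph{Outlier robustness}
Since \citet{huber1964}, a basic aim of robust statistics has been to limit the
influence of a bad observation regardless of its size. The online counterpart is a
regret bound that depends on the number of corrupted rounds and on nothing else
about them.

\paragraph{Online convex optimization (OCO)}
In round $t\in[T]$ of OCO \citep{zinkevich2003}, the learner commits to a point
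$\theta_t$ of a convex set $\Theta$, pays $f_t(\theta_t)$, and is then shown the
function $f_t$. In a changing environment a standard benchmark is the sequence of
minimizers $\theta_t^*=\argmin_{\theta\in\Theta}f_t(\theta)$.

\paragraph{OCO with robustness}
In the model of \citet{vanerven2021}, only the rounds in a hidden set
$\calS\subseteq[T]$ are clean, and only those are scored. \citet{barik2024} studied
the \emph{clean dynamic regret}
\begin{equation}\label{eq:regret}
\regret_T=\sum_{t\in\calS}\big(f_t(\theta_t)-f_t(\theta_t^*)\big)
\end{equation}
for strongly convex losses, with the number $k$ of outliers unknown. Let $D$ bound
the norms of the uncorrupted minimizers and let $V$ bound their path length. Their
main result, Theorem~3.5 (stated formally in their Appendix~G), gives
\begin{equation}\label{eq:old}
\regret_T\le \xi\cdot\calO\Big(\sqrt{(D^2+DV)T}+DV+\sqrt{T\log T}
+k(1+\delta_\calS)\Big)
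\end{equation}
on unbounded domains. Here $\delta_\calS$ is the largest distance by which a
corruption moves a minimizer, and $\xi=1+be^{B/a}$, where $B$ bounds the clean
losses and $a,b$ are tuning parameters. The corrupted losses must satisfy the same
strong convexity and gradient conditions as the clean ones. Since $\delta_\calS$ is
chosen by the adversary, one outlier can make \eqref{eq:old} arbitrarily large.

\begin{table}[ht]
\caption{Clean dynamic regret on unbounded domains with $k$ unknown. Dependence on
$D$ and on the constants of the clean losses is suppressed. In our bounds that
dependence is polynomial.}
\label{tab:results}
\centering\small
\begin{tabular}{lll}
\toprule
Result & Used from $f_t$ & Bound\\
\midrule
\citet{barik2024} & order $T\log T$ values and gradients
 & $\calO(\sqrt{VT}+V+\sqrt{T\log T}+k(1+\delta_\calS))$\\
Corollary~\ref{cor:free} & its minimizer & $\calO(1+V+k)$\\
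Theorem~\ref{thm:tilt} & the direction of one gradient
 & $\calO(\log T+T^{1/3}(V\log T)^{2/3}+k)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main contributions}

We address the following question.
\begin{quote}
\emph{What is the least clean dynamic regret on an unbounded domain when the
outliers are arbitrary and their number is unknown?}
\end{quote}
Let $\ell(r)=Gr+Lr^2$ bound the excess clean loss at distance $r$ from the
minimizer, and put $W=(G+LD)(D+V+kD)$.

\begin{enumerate}
\item \textbf{Horizon-free regret with arbitrary outliers:}
Our algorithm \Ledger{} takes a budget function $A$, where $A(k)$ is the regret we
are willing to lose to $k$ outliers when the starting point is optimal throughout.
Writing $A^-$ for the generalized inverse, its regret is
\begin{equation}\label{eq:new}
\calO\big(A(k)+W+\ell(D)\,A^-(W)\big)
\end{equation}
(Theorem~\ref{thm:upper}). The bound does not involve $T$, $\delta_\calS$, $\xi$,
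the dimension or the strong convexity constant. A version with no inputs has regret
$\calO(1+V+k)$.

\item \textbf{A matching lower bound for every budget:}
No learner that respects the budget $A$ can reduce the other terms of
\eqref{eq:new} by more than a constant factor, for any value of $(D,V,k)$
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:optimal}). In particular, the
minimax regret is of order $W$ if either $k$ or $D$ is known. If neither is known
and $A(k)=\lambda k$, the optimal guarantee is of order
$\lambda k+W(1+\ell(D)/\lambda)$.

\item \textbf{An expert framework that needs one gradient direction:}
Our second algorithm, \Tilt{}, never minimizes a loss. It uses less feedback than
the algorithm behind \eqref{eq:old}, replaces $\sqrt{T\log T}$ by $\log T$ and
$\sqrt{VT}$ by $T^{1/3}(V\log T)^{2/3}$, and removes $\delta_\calS$ and $\xi$
(Theorem~\ref{thm:tilt}). It rests on a rescaling of the gradient under which an
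outlier has bounded adverse effect wherever the learner is.
\end{enumerate}

Table~\ref{tab:results} compares the rates. \citet{barik2024} describe
\eqref{eq:old} as tight by reference to the lower bounds of \citet{vanerven2021} and
\citet{jacobsen2023}. Those bounds concern fixed or arbitrary comparators. They do
not apply to the per-round minimizers in \eqref{eq:regret}, so there is no conflict
with our results.

\paragraph{Related works:}
The closest work is \citet{barik2024}, later published as \citet{barik2026}; we quote
the arXiv version. Without outliers, playing the previous minimizer is known to give
regret $\calO(1+V)$ for Lipschitz losses \citep{yang2016,zhao2021}. That rule is the
starting point of \Ledger{}, but on an unbounded domain a single outlier makes its
regret unbounded. The exponents in $T^{1/3}V^{2/3}$ are known for bounded domains
without outliers \citep{baby2021,baby2022,wang2026}. \citet{zhang2025} handle
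arbitrary corruptions on unbounded domains, for static regret and known $k$.
Appendix~\ref{app:related} gives details and credits the techniques we use.

\section{Preliminaries and notation}

The set $\Theta\subseteq\real^d$ is closed and convex. We place the origin at the
learner's starting point, so $0\in\Theta$. Norms are Euclidean, $\Pi$ denotes
projection, and $\log$ is the natural logarithm. In a clean round, $f_t$ is
$m$-strongly convex and has at each $\theta\in\Theta$ a subgradient
$\nabla f_t(\theta)$ with
\begin{equation}\label{eq:growth}
\|\nabla f_t(\theta)\|\le G+L\|\theta-\theta_t^*\| .
\end{equation}
This is the assumption of \citet{barik2024}, adapted from \citet{jacobsen2023}. By
convexity, it implies
\begin{equation}\label{eq:gap}
0\le\Delta_t:=f_t(\theta_t)-f_t(\theta_t^*)\le\ell(\|\theta_t-\theta_t^*\|),
\qquad \ell(r):=Gr+Lr^2 .
\end{equation}
Nothing is assumed about the other rounds. We let $\omega_t\in\Theta$ be a minimizer
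of the revealed loss, or $0$ if it has none. Thus $\omega_t=\theta_t^*$ for
$t\in\calS$.

A \emph{$(D,V,k)$-instance} has at most $k$ outlier rounds, satisfies
$\|\theta_t^*\|\le D$ for $t\in\calS$, and has total distance at most $V$ between
successive clean minimizers. \citet{barik2024} also include in their radius and path
length the minimizers that the corrupted rounds would have had, which can only
increase both. We write
\[
\bar G=G+LD,\qquad W=\bar G\,(D+V+kD),\qquad\text{so that }\ell(D)=\bar GD .
\]
Our algorithms are deterministic, and their guarantees hold for every realized
sequence. Hence they also hold against adaptive adversaries.

\begin{definition}[Budget]
For nondecreasing $A:\{0,1,\dots\}\to[0,\infty]$, let
$A^-(x)=\sup\{n:A(n)\le x\}$, with $\sup\emptyset=0$. For an integer $\beta\ge2$, we
call $A$ a \emph{$\beta$-budget} if $A(0)=0$, $A\not\equiv0$, and
$A(\beta n)\ge2A(n)$ for all $n$.
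\end{definition}

Every nonzero, nondecreasing convex function with $A(0)=0$ is a $2$-budget. The
function $\lambda n^q$ is a $\lceil2^{1/q}\rceil$-budget for all $\lambda,q>0$. For a
$\beta$-budget, $A^-$ is finite, and since $A(n+1)>x$ implies $A(\beta(n+1))>2x$,
\begin{equation}\label{eq:doubling}
A^-(2x)+1\le\beta\,\big(A^-(x)+1\big).
\end{equation}

\section{Robust online convex optimization}

In each round \Ledger{} either accepts the last observed minimizer or plays the
origin. Each acceptance is charged a cost that the learner can observe. For every
dyadic radius $r$, the total charge for candidates of norm at least $r$ must stay
within the budget that would apply if all such candidates were outliers.

\begin{algorithm}[H]
\caption{\Ledger{}}\label{alg:ledger}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a budget $A$ and the function $\ell$.
\textbf{Initialize:} $\omega_0=0$
\FOR{$t=1,2,\dots$}
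\STATE \textbf{Define:} $\sigma_t=\|\omega_{t-1}\|$, \
$n_t(r)=|\{i\le t:\sigma_i\ge r\}|$, \ $C_t(r)=\sum_{i<t:\,\sigma_i\ge r}c_i$
\STATE \textbf{Test:} \emph{accept} if $C_t(r)+\ell(2\sigma_t)\le A(n_t(r))$ for all
$r=2^j\le\sigma_t$, $j\in\mathbb Z$; otherwise \emph{refuse}
\STATE \textbf{Play:} $\theta_t=\omega_{t-1}$ if accepted, and $\theta_t=0$ if refused
\STATE \textbf{Observe:} $\omega_t$
\STATE \textbf{Charge:} $c_t=\ell(\min\{\|\omega_t-\omega_{t-1}\|,2\sigma_t\})$ if
accepted, and $c_t=0$ if refused
\ENDFOR
\end{algorithmic}
\end{algorithm}

The test is finite, because only radii of the form $2^{\lfloor\log_2\sigma_i\rfloor}$
with $i\le t$ and $\sigma_i>0$ need to be checked.

\subsection{Clean dynamic regret analysis}

\subsubsection{Bounded domain}

If all of $\Theta$ lies in the ball of radius $D$, no test is needed. When every
candidate is accepted, the first round costs at most $\ell(D)$. Clean rounds that
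follow a clean round cost at most $2\bar GV$ in total, and a clean round that follows
an outlier costs at most $\ell(2D)$. Hence $\regret_T\le4W$. This is a direct
extension of the argument of \citet{yang2016}, and Theorem~\ref{thm:lower}(i) shows
that it is optimal. The difficulty lies in domains much larger than the region
occupied by the clean minimizers.

\subsubsection{Unbounded domain}

\begin{theorem}\label{thm:upper}
Let $A$ be a $\beta$-budget. For every horizon $T$, all $D,V,k\ge0$, and every
$(D,V,k)$-instance, Algorithm~\ref{alg:ledger} satisfies
\[
\regret_T\le A(k)+(9+4\beta)\,W+4\,\ell(D)\,A^-(40W).
\]
\end{theorem}

By \eqref{eq:doubling}, this is \eqref{eq:new}. The proof uses only \eqref{eq:gap},
so it does not need strong convexity. The budget $A(n)=\lambda n^q$ gives
\[
\regret_T=\calO_q\big(\lambda k^q+W+\ell(D)(W/\lambda)^{1/q}\big).
\]
If $D$ is known, the choice $q=1$, $\lambda=\ell(D)$ gives $\calO(W)$. If $k$ is
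known, the budget that is $0$ up to $k$ and $\infty$ afterwards also gives
$\calO(W)$. Knowledge of $G$ and $L$ can be dropped as well.

\begin{corollary}\label{cor:free}
Run Algorithm~\ref{alg:ledger} with $A(n)=n$ and with $r+r^2$ in place of $\ell(r)$.
On every $(D,V,k)$-instance,
\[
\regret_T\le\max\{G,L\}\,\big(k+160(1+D)^3(D+V+kD)\big).
\]
\end{corollary}

The next theorem shows that the term $\ell(D)A^-(W)$ is necessary. The learner may
be randomized and may know $T$, $G$, $L$ and $m$. All losses in the construction,
including the outliers, are nonnegative and strongly convex and satisfy
\eqref{eq:growth} about their own minimizers. The condition $L\ge m$ is automatic
when $\Theta$ is unbounded.

\begin{theorem}\label{thm:lower}
Let $L\ge m$, $D>0$, $V\ge0$ and $k\in\{0,1,\dots\}$, and suppose that $\Theta$
contains a point of norm $D$. Fix a horizon $T$ and any learner.
\begin{enumerate}
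\item[(i)] On some $(D,V,k)$-instance,
$\mathbb E\regret_T\ge\frac1{96}\min\{T\ell(D),\,W\}$.
\item[(ii)] Let $A$ be nondecreasing, and suppose that $\mathbb E\regret_T\le A(n)$
on every $(0,0,n)$-instance, for all $n$. Then on some $(D,V,k)$-instance,
\[
\mathbb E\regret_T\ge\frac{\ell(D)}{192}\,\min\{T,\,A^-(W/192)\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:optimal}
Let $\Theta$ be unbounded and let $\Phi(D,V,k)$ be nondecreasing in each argument.
Suppose that for each horizon some learner has $\mathbb E\regret_T\le\Phi(D,V,k)$ on
all $(D,V,k)$-instances, for all $D,V,k$. If $A=\Phi(0,0,\cdot)$ is a
$\beta$-budget, then Algorithm~\ref{alg:ledger} with this budget has
$\regret_T\le C_\beta\,\Phi(D,V,k)$ on all $(D,V,k)$-instances, where $C_\beta$
depends only on $\beta$.
\end{corollary}

In particular, the rate $\calO(W)$ cannot hold for all $D$ and $k$ at once. A learner
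that loses at most $\lambda$ per outlier when $D=0$ must lose order
$\ell(D)^2/\lambda$ per outlier at large radii $D$. The fourth power of $D$ in
Corollary~\ref{cor:free} is therefore unavoidable.

\subsection{One gradient per round via an expert framework}

Suppose now that the learner receives only a vector $g_t$. It equals
$\nabla f_t(\theta_t)$ in clean rounds and is arbitrary otherwise. For $g_t\ne0$,
define the \emph{tilted gradient} $z_t$ by
\begin{equation}\label{eq:tilt}
e_t=\frac{g_t}{\|g_t\|},\qquad s_t=\inner{e_t}{\theta_t},\qquad
w_t=\frac{s_t+\sqrt{s_t^2+4}}2,\qquad z_t=w_te_t .
\end{equation}
This amplifies feedback that sends the learner towards the origin and damps feedback
that sends it away. The analysis, but not the algorithm, uses the quantities
\[
K=(1+D)G+\frac{(1+D)^2L^2}{2m},\qquad
\Lambda=(1+D)\Big(1+\frac{G+L}m\Big),\qquad \iota=\log(eT).
\]

\begin{lemma}\label{lem:tilt}
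Let $g_t\neq0$.
\begin{enumerate}
\item[(a)] In every round, $0<w_t\le1+\|\theta_t\|$ and
$\inner{z_t}{\theta_t}=w_ts_t=w_t^2-1$. Moreover,
\[
\inner{z_t}{\theta_t-x}\ge-1-\|x\|^2/4\qquad\text{for all }x\in\real^d .
\]
\item[(b)] In a clean round, $a_t:=\inner{z_t}{\theta_t-\theta_t^*}$ satisfies
$\Delta_t\le Ka_t$ and $\|\theta_t-\theta_t^*\|^2\le\Lambda^2a_t$.
\item[(c)] In a clean round with $\|\theta_t\|\ge2\Lambda$, we have $s_t>1$.
\end{enumerate}
\end{lemma}

\Tilt{} runs in epochs $p=0,1,\dots$ and stays in the ball of radius $2^p$ during
epoch $p$. It combines two kinds of advisers. Adviser $\tau$ has a weight
$\pi^\tau$, a fixed rate $\eta^\tau$ and a displacement map $\phi^\tau$.
\begin{itemize}
\item \emph{Expert} $(i,j)$, for integers $j\ge0$ and $i\ge2^j$, is awake from round
$i$ onwards. It holds a point $x^\tau$ in
$\Theta_j=\{\theta\in\Theta:\|\theta\|\le2^j\}$ and a counter $n^\tau$, both
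initially zero. Its initial weight is $1/(4i^3)$, its rate is $1/(9\cdot16^j)$, and
$\phi^\tau(\theta)=\theta-x^\tau$.
\item \emph{Guard} $(j,p)$, for integers $0\le j<p$, is awake during epoch $p$. Its
initial weight is $4^{-p}$, its rate is $4^{-p-1}$, and
$\phi^\tau(\theta)=(1-2^j/\|\theta\|)_+\,\theta$, with $\phi^\tau(0)=0$.
\end{itemize}
Let $j_\tau$ be the index $j$ of adviser $\tau$. The learner plays
\begin{equation}\label{eq:play}
\theta_t=\argmin_{\theta\in\real^d:\,\|\theta\|\le2^p}\
\sum_{\text{awake experts}}\pi^\tau\eta^\tau\|\theta-x^\tau\|^2
+\sum_{\text{awake guards}}\pi^\tau\eta^\tau\big(\|\theta\|-2^{j_\tau}\big)_+^2 .
\end{equation}
By Lemma~\ref{lem:mass}, this point is a weighted average of the experts' points,
shrunk towards the origin. It therefore lies in $\Theta$ and can be found by a
one-dimensional search. There are $\calO(t\log(et))$ awake advisers in round $t$.

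\begin{algorithm}[H]
\caption{\Tilt{}}\label{alg:tilt}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $p=0$, and the advisers as above
\FOR{$t=1,2,\dots$}
\STATE \textbf{Play:} $\theta_t$ from \eqref{eq:play}. \textbf{Observe:} $g_t$, and
form \eqref{eq:tilt} if $g_t\ne0$
\IF{$g_t=0$}
\STATE The round is \emph{idle}; change nothing
\ELSIF{$\|\theta_t\|=2^p$ and $s_t<0$}
\STATE The round is \emph{blocked}; if epoch $p$ now has $(p+1)4^p$ blocked rounds,
set $p\gets p+1$
\ELSE
\STATE The round is \emph{active}; for each awake $\tau$, set
$\pi^\tau\gets\pi^\tau\big(1+\eta^\tau\inner{z_t}{\phi^\tau(\theta_t)}\big)$
\FOR{each awake expert $\tau=(i,j)$ with $\|\theta_t\|\le2^{j+1}$}
\STATE \textbf{Construct:} $h_{t,j}(x)=\inner{z_t}{x-\theta_t}+4^{-j}\|x-\theta_t\|^2$
\STATE \textbf{Update:} $n^\tau\gets n^\tau+1$, then
$x^\tau\gets\Pi_{\Theta_j}\big(x^\tau-\frac{4^j}{2n^\tau}\nabla h_{t,j}(x^\tau)\big)$
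\ENDFOR
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tilt}
There is an absolute constant $C$ such that, for every horizon $T$ and every
$(D,V,k)$-instance, Algorithm~\ref{alg:tilt} satisfies
\[
\regret_T\le CK\Lambda^2\Big(\Lambda^2\log(eT)+T^{1/3}\big(V\log(eT)\big)^{2/3}+k\Big).
\]
The algorithm uses none of $T,D,V,k,G,L,m$.
\end{theorem}

The path term is $\calO(\sqrt{VT})$ whenever $V\le T/\log^4T$, and it is
polynomially smaller when $V\le T^{1-c}$ for a constant $c>0$. The outlier term has
no logarithmic factor. For fixed $G,L,m$ it is of order $kD^4$ at large $D$. This
order is forced by Theorem~\ref{thm:lower}(ii): taking $A(n)$ proportional to
$n+\iota$ gives a lower bound of order $\min\{TD^2,kD^4\}$ for $k\ge\iota$ and large
$D$. In high dimension, a deterministic learner with one gradient per round must also
pay order $T^{1/3}V^{2/3}$. This follows from the classical construction of
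\citet{nemirovski1983}, which we recall in Appendix~\ref{app:classical}.

\paragraph{An overview of proof techniques}
For Theorem~\ref{thm:upper}, every candidate of norm above $D$ comes from an outlier.
The test at the first dyadic radius above $D$ therefore limits the cost of such
candidates to $A(k)$. All other charges sum to $\calO(W)$. Hence each dyadic shell
below $D$ sees $\calO(A^-(40W)+k)$ refusals, and their costs form a geometric series.

For Theorem~\ref{thm:lower}, the minimizer stays at distance $D$ and returns to the
origin at rare random times. Either location could be the clean one. If it is the
origin, the budget forbids the learner to move. If it is the distant point, not
moving costs order $\ell(D)$ per round.

For Theorem~\ref{thm:tilt}, the total weight of the advisers never grows. The guard
of radius about $\Lambda$ never loses weight in a clean round, and it gains weight
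when the action is far away. This bounds the cost of all distant clean actions by
$\calO(k)$, independently of $T$ and $V$. On the remaining rounds, an expert of the
same radius bounds the regret on any interval by a logarithm, the number of outliers
and distant actions, and a term quadratic in the interval's path length.

\section{Conclusion and future work}

When the loss is revealed, clean dynamic regret need not depend on the horizon or on
the size of the outliers, even on unbounded domains. The cost of knowing neither $k$
nor $D$ is given by \eqref{eq:new} up to constants, for every budget. With one
gradient direction per round, the rate in $T$, $V$ and $k$ is determined up to
logarithms for deterministic learners in high dimension.

Several questions remain. We have not optimized the dependence of
Theorem~\ref{thm:tilt} on $G,L,m$, its logarithms, or the running time, and that
theorem covers only linear dependence on $k$. Like \eqref{eq:old}, our bounds are
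informative when the clean minimizers move slowly. They do not give sublinear regret
against a fixed comparator when $V$ is of order $T$. The results are theoretical, and
we have not tested the algorithms empirically.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Outlier Robust Online Learning}
\citet{vanerven2021} filter large gradients and obtain clean static regret
$\calO(\sqrt T+k)$ on bounded domains when $k$ is known. \citet{barik2024} avoid
knowledge of $k$ by scaling each gradient by a decreasing function of the loss value.
The tilt \eqref{eq:tilt} is also a positive rescaling, but it depends on the position
of the learner instead. \citet{turan2020} use normalized subgradients against random
corruptions. \citet{sankararaman2023} analyze clipped stochastic gradient descent
under drift, heavy tails and corruption.

\paragraph{OCO with Unbounded Domains and Gradients}
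\citet{jacobsen2023} treat linearly growing gradients without outliers. Given $k$,
\citet{zhang2025} obtain static regret $\widetilde\calO(\|u\|G(\sqrt T+k))$ against a
comparator $u$, with an extra term of order $(\|u\|^2+G^2)k$ when $G$ is unknown.
They double a clipping threshold after it has been exceeded $k+1$ times. Our epochs
apply a similar idea to the radius, with a count that does not involve $k$.

\paragraph{Dynamic Regret Without Outliers}
\citet{baby2021,baby2022} established the rate $\widetilde\calO(T^{1/3}V^{2/3})$ for
curved losses against arbitrary comparator sequences. \citet{wang2026} removed the
dimension dependence in the strongly convex case. These results use a more general
benchmark than ours, but assume a bounded domain, bounded gradients and no outliers.

\paragraph{Expert Techniques}
The weight update of \Tilt{} is Prod \citep{cesabianchi2007} with one rate per
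adviser \citep{gaillard2014}. Quadratic surrogates built from a shared gradient come
from \citet{vanerven2016} and \citet{wang2019}. Starting experts in every round is
due to \citet{hazan2009}, and their step sizes are those of \citet{hazan2007}. A
guard recommends a transformation of the learner's own action, as in $\Phi$-regret
minimization \citep{gordon2008}. The proofs below do not rely on any result of these
papers.

\section{Bounds on the Clean Dynamic Regret of \Ledger{}}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We may assume $A(k)<\infty$. We may also assume $D>0$: the case $D=0$ follows by
letting $D\downarrow0$, because $A^-$ is finite and nondecreasing. Let $r^*$ be the
power of two in $(D,2D]$, and put $\rho_t=\|\omega_t-\omega_{t-1}\|$. Let $P$ be the
set of rounds $t\ge2$ for which both $t-1$ and $t$ are clean. For $t\in P$ we have
$\rho_t\le2D$, so
\begin{equation}\label{eq:pairs}
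\ell(\rho_t)\le2\bar G\rho_t\quad(t\in P),\qquad \sum_{t\in P}\rho_t\le V .
\end{equation}
We also use $\ell(cr)\le c^2\ell(r)$ for $c\ge1$.

\emph{Step 1: charges of large candidates.}
If $\sigma_t\ge r^*$, then round $t-1$ is an outlier. Hence $n_t(r^*)\le k$ for all
$t$. Consider the last accepted round $t$ with $\sigma_t\ge r^*$, if there is one.
Its test at radius $r^*$, together with $c_t\le\ell(2\sigma_t)$, gives
\begin{equation}\label{eq:large}
\sum_{t:\,\sigma_t\ge r^*}c_t\le A(k).
\end{equation}

\emph{Step 2: the other charges.}
We have $c_1=0$. Let $t\ge2$ and $\sigma_t<r^*$. If $t\in P$, then
$c_t\le\ell(\rho_t)$. If $t-1$ is an outlier, then $c_t\le\ell(4D)\le16\ell(D)$. If
$t-1$ is clean and $t$ is an outlier, then $c_t\le\ell(2D)\le4\ell(D)$. Each of the
last two cases occurs at most $k$ times. By \eqref{eq:pairs} and \eqref{eq:large},
\begin{equation}\label{eq:charges}
\sum_{t=1}^Tc_t+\ell(2D)\le A(k)+2\bar GV+(20k+4)\ell(D)\le A(k)+20W .
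\end{equation}

\emph{Step 3: refusals.}
Put $N=\max\{A^-(40W),\beta k\}$. Let $t$ be a refused round with $\sigma_t\le D$.
Then $\sigma_t>0$, since otherwise the test is vacuous. Define $j$ by
$2^j\le\sigma_t<2^{j+1}$. The test failed at some $r\le2^j$, so \eqref{eq:charges}
gives $A(n_t(r))<A(k)+20W$.

If $A(k)\le20W$, this implies $n_t(r)\le A^-(40W)$. Otherwise
$A(n_t(r))<2A(k)\le A(\beta k)$, and so $n_t(r)<\beta k$. In both cases
$1\le n_t(2^j)\le n_t(r)\le N$. The count $n_t(2^j)$ increases strictly along the
rounds with $\sigma_t\in[2^j,2^{j+1})$. Thus at most $N$ of these rounds are refused
and have $\sigma_t\le D$, and
\begin{equation}\label{eq:refused}
\sum_{t\text{ refused},\ \sigma_t\le D}\sigma_t
\le N\sum_{j\in\mathbb Z:\,2^j\le D}2^{j+1}\le4ND .
\end{equation}

\emph{Step 4: regret.}
We apply \eqref{eq:gap} to each clean round. Round $1$ costs at most $\ell(D)$.

An accepted round $t\in P$ costs at most $\ell(\rho_t)$. A refused round $t\in P$ has
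$\sigma_t\le D$ and costs at most
$\ell(\|\omega_t\|)\le\bar G\|\omega_t\|\le\bar G(\sigma_t+\rho_t)$. By
\eqref{eq:pairs} and \eqref{eq:refused}, the rounds of $P$ cost at most
$2\bar GV+4N\ell(D)$ in total.

At most $k$ clean rounds follow an outlier. If such a round is refused or has
$\sigma_t<r^*$, it costs at most $\ell(3D)\le9\ell(D)$. Otherwise it is accepted and
$\rho_t\le\sigma_t+D\le2\sigma_t$, so it costs at most $\ell(\rho_t)=c_t$. These last
costs sum to at most $A(k)$ by \eqref{eq:large}. Altogether,
\[
\regret_T\le A(k)+2\bar GV+(1+9k+4N)\ell(D)
\le A(k)+(9+4\beta)W+4\ell(D)A^-(40W).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:free}}

\begin{proof}
Dividing the losses by $\max\{G,L\}$ preserves their minimizers and makes
\eqref{eq:growth} hold with $G=L=1$. Apply Theorem~\ref{thm:upper} to the divided
losses, with $\beta=2$, $A^-(x)\le x$ and $W=(1+D)(D+V+kD)$. It remains to note that
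$17+160(D+D^2)\le160(1+D)^2$.
\end{proof}

\section{Lower Bounds on the Clean Dynamic Regret}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix $u\in\Theta$ with $\|u\|=D$. We use only the two losses
\[
F_\omega(\theta)=G\|\theta-\omega\|+\tfrac L2\|\theta-\omega\|^2,
\qquad\omega\in\{0,u\}.
\]
They are $m$-strongly convex, have minimum zero, and satisfy \eqref{eq:growth}. Put
$\gamma=\ell(D)/8$ and $J=1+k+V/D$, so that $W=\ell(D)J$. If $\|\theta\|\ge D/2$,
then $F_0(\theta)\ge\gamma$, and otherwise $F_u(\theta)\ge\gamma$. The instances
below are drawn independently of the learner. A lower bound on their average regret
therefore holds for some fixed instance.

\emph{Part (i).}
If the loss of a round is drawn uniformly from $\{F_0,F_u\}$, independently of the
past, the learner's expected loss in that round is at least $\gamma/2$.

First draw the initial $n_0=\min\{T,k\}$ losses in this way. Form one instance by
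declaring the $F_0$ rounds outliers and continuing with $F_u$. Form another by
exchanging the roles of $F_0$ and $F_u$. Both are $(D,0,k)$-instances, and each of
the $n_0$ rounds is clean in one of them. So one has expected regret at least
$n_0\gamma/4$.

Next draw the initial $n_1=\min\{T,1+\lfloor V/D\rfloor\}$ losses in the same way,
repeat the last of them afterwards, and declare all rounds clean. This is a
$(D,V,0)$-instance with expected regret at least $n_1\gamma/2$. Since
$n_0+n_1\ge\min\{T,J\}/2$, the larger of the two bounds is at least
\[
(n_0+n_1)\gamma/6\ge\ell(D)\min\{T,J\}/96 .
\]

\emph{Part (ii).}
Let $M=\min\{T,A^-(W/192)\}$ and $H=1+k+\lfloor V/(2D)\rfloor$. Then
$J/3\le H\le J$. If $M<2H$, then $\min\{T,J\}\ge M/2$, and part (i) gives the claim.

Otherwise let $n=\lfloor M/H\rfloor\ge2$, so that $M/2\le Hn\le M$. Split the first
$Hn$ rounds into $H$ blocks of length $n$. In block $b$, mark a uniformly random
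position $U_b\in[n]$, independently across blocks. We define two instances.
\begin{itemize}
\item In the first, the marked rounds and the rounds after the blocks have loss $F_0$
and are clean. The remaining rounds have loss $F_u$ and are outliers. This is a
$(0,0,M)$-instance.
\item In the second, the first $H-1$ marked rounds have loss $F_0$, and all other
rounds have loss $F_u$. Only the first $k$ marked rounds are outliers. There are
$\lfloor V/(2D)\rfloor$ clean rounds with loss $F_0$, and each adds at most $2D$ to
the path length. This is a $(D,V,k)$-instance.
\end{itemize}
The losses agree before the last marked round. With the same internal randomness, the
actions therefore agree up to and including that round.

Let $q_{b,i}$ be the probability, given $U_b\ge i$, that the action at position $i$
of block $b$ has norm at least $D/2$. Given $U_b\ge i$, this action is independent of
$U_b$. Put $Q=\sum_{b,i}q_{b,i}$. The marked rounds of the first instance give
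\[
\frac{\gamma Q}n\le A(M)\le\frac W{192}=\frac{\gamma J}{24}\le\frac{\gamma H}8 ,
\]
so $Q\le Hn/8$. In the second instance, the rounds that precede the mark in each
block give
\[
\mathbb E\regret_T\ge\gamma\sum_{b,i}\frac{n-i}n(1-q_{b,i})
\ge\gamma\Big(\frac{H(n-1)}2-Q\Big)\ge\frac{\gamma Hn}8
\ge\frac{\ell(D)M}{128}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:optimal}}

\begin{proof}
Write $\Phi=\Phi(D,V,k)$. Monotonicity gives $A(k)\le\Phi$. If $D=0$, the instance is
a $(0,0,k)$-instance, and Theorem~\ref{thm:upper} gives $\regret_T\le A(k)$.

Let $D>0$. The set $\Theta$ is convex and unbounded and contains $0$, so it contains
a point of norm $D$. For large $T$, Theorem~\ref{thm:lower} gives $W\le96\Phi$ and
$\ell(D)A^-(W/192)\le192\Phi$. Since $40\cdot192\le2^{13}$ and $\ell(D)\le W$,
inequality \eqref{eq:doubling} yields
\[
\ell(D)A^-(40W)\le\beta^{13}\ell(D)\big(A^-(W/192)+1\big)\le288\,\beta^{13}\Phi .
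\]
Substituting these bounds into Theorem~\ref{thm:upper} proves the claim.
\end{proof}

\section{Bounds on the Clean Dynamic Regret of \Tilt{}}

\subsection{Proof of Lemma~\ref{lem:tilt}}

\begin{proof}
We drop the index $t$.

(a) The number $w$ is the positive root of $w^2-sw-1=0$. Hence $ws=w^2-1$ and
$1/w=w-s$. From $\sqrt{s^2+4}\le|s|+2$ we get $w\le1+s_+\le1+\|\theta\|$ and
$1/w\le1+(-s)_+$. Finally,
\[
\inner z{\theta-x}\ge w^2-1-w\|x\|\ge-1-\|x\|^2/4 .
\]

(b) Put $r=\|\theta-\theta^*\|$ and $v=\inner e{\theta-\theta^*}$, so that $a=wv$ and
$|v-s|\le D$. Strong convexity and the optimality of $\theta^*$ give
$\frac m2r^2\le\Delta\le\|g\|v-\frac m2r^2$. Thus $v\ge0$. Using \eqref{eq:growth}
and $Lrv-\frac m2r^2\le\frac{L^2}{2m}v^2$, we obtain
\begin{equation}\label{eq:v}
\frac m2r^2\le\Delta\le Gv+\frac{L^2}{2m}v^2 .
\end{equation}
Since $s\ge v-D\ge-D$, we have $1/w\le1+D$, and so $v\le(1+D)a$. Also,
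\[
\frac vw\le\frac{s+D}w=1-\frac1{w^2}+\frac Dw\le1+\frac{D^2}4\le(1+D)^2 ,
\]
so $v^2\le(1+D)^2a$. Now \eqref{eq:v} gives $\Delta\le Ka$ and
$r^2\le(2K/m)a\le\Lambda^2a$.

(c) If $s\le1$, then $v\le1+D$, and \eqref{eq:v} gives $r^2\le2K/m\le\Lambda^2$.
Hence $\|\theta\|\le D+\Lambda<2\Lambda$.
\end{proof}

\subsection{Useful bounds}

We use the elementary inequalities
\begin{equation}\label{eq:logs}
\log(1+y)\ge y-y^2\ \ (y\ge-\tfrac12),\qquad
\log(1+y)\ge2y\ \ (-\tfrac12\le y\le0),\qquad
\log(1+y)\ge\tfrac y2\ \ (0\le y\le1).
\end{equation}

\begin{lemma}\label{lem:mass}
At all times, every weight lies in $(0,1]$ and $\theta_t\in\Theta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tilt}(a), an update multiplies the weight of an expert by at least
$1-(1+4^j/4)/(9\cdot16^j)\ge1/2$. It multiplies the weight of a guard by at least
$1-4^{-p-1}\ge1/2$. So all weights stay positive.

Expert $(1,0)$ is always awake, so the objective in \eqref{eq:play} is strongly
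convex. It is also differentiable, and its optimality condition is
\begin{equation}\label{eq:kkt}
\sum_{\tau\text{ awake}}\pi^\tau\eta^\tau\phi^\tau(\theta_t)+\nu_t\theta_t=0,
\end{equation}
where $\nu_t\ge0$, and $\nu_t=0$ unless $\|\theta_t\|=2^p$. Each guard contributes a
nonnegative multiple of $\theta_t$. Therefore $\theta_t=c\bar x$ for some
$c\in(0,1]$, where $\bar x$ is a convex combination of the experts' points. Since
$0\in\Theta$, it follows that $\theta_t\in\Theta$.

The initial weights of all advisers, awake or not, sum to at most
\[
\sum_{i\ge1}\frac{1+\lfloor\log_2i\rfloor}{4i^3}+\sum_{p\ge1}p\,4^{-p}
\le\sum_{i\ge1}\frac1{4i^2}+\frac49<1 .
\]
Weights change only in active rounds. By \eqref{eq:kkt}, their sum then changes by
$-\nu_tw_ts_t$. In an active round either $\nu_t=0$ or $s_t\ge0$, so the sum does not
increase.
\end{proof}

For the rest of this appendix, $R=2^j$ is the power of two in $[2\Lambda,4\Lambda)$.
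Then $R\ge2(1+D)\ge2$. Call an active round \emph{near} if $\|\theta_t\|\le2R$, and
\emph{far} otherwise. Let $\mathcal F$ be the set of clean far rounds.

\begin{lemma}\label{lem:far}
The sum of $a_t$ over the clean blocked rounds is at most $R^4$. Moreover,
$|\mathcal F|\le100k$ and $\sum_{t\in\mathcal F}a_t\le100(1+D)k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tilt}(c), every blocked round of an epoch $p\ge j$ is an outlier.
So there are at most $\sum_{p<j}(p+1)4^p\le j4^j\le R^3$ clean blocked rounds. Each
has $s_t<0$ and $w_t<1$, and hence $a_t\le w_t(s_t+D)\le R$. This proves the first
claim.

Let $k_p$ be the number of outliers in epoch $p$. A far round can occur only in an
epoch $p\ge j+2$. If such an epoch is reached, then epoch $p-1$ had $p4^{p-1}$
blocked rounds, and all were outliers. Thus
\begin{equation}\label{eq:paid}
p\,4^{p-1}\le k_{p-1}.
\end{equation}
Consider the guard $\tau=(j,p)$, whose rate is $\eta=4^{-p-1}$. In an active round of
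epoch $p$, put
\[
b_t=\inner{z_t}{\phi^\tau(\theta_t)}=(1-R/\|\theta_t\|)_+\,w_ts_t .
\]
Lemma~\ref{lem:tilt}(a) gives $-1\le b_t\le(1+2^p)^2-1\le1/\eta$.
Lemma~\ref{lem:tilt}(c) gives $b_t\ge0$ in clean rounds. The guard's weight starts at
$4^{-p}$ and never exceeds $1$, so $\sum_t\log(1+\eta b_t)\le p\log4$. By
\eqref{eq:logs}, a clean round contributes at least $\eta b_t/2$ to this sum, and an
outlier contributes at least $-2\eta$. Together with \eqref{eq:paid}, this gives
\[
\frac12\sum_{t\text{ clean and active in epoch }p}b_t
\le2k_p+4^{p+1}p\log4\le2k_p+23k_{p-1}.
\]
For $t\in\mathcal F$ we have $b_t\ge w_ts_t/2$. Summing over epochs gives
$\sum_{t\in\mathcal F}w_ts_t\le100k$. These rounds have $s_t>1$ and $w_t>1$. Hence
$w_ts_t>1$ and $a_t\le w_t(s_t+D)\le(1+D)w_ts_t$, which proves the other two claims.
\end{proof}

Assume $\calS\neq\emptyset$, as otherwise the regret is zero. Put $u_t=\theta_t^*$ in
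clean rounds. In an outlier round, let $u_t$ be the most recent clean minimizer, or
the first clean minimizer if none has occurred yet. Then $u_t\in\Theta_j$,
$\|u_t\|\le D$, and $\sum_{t\ge2}\|u_t-u_{t-1}\|\le V$.

\begin{lemma}\label{lem:interval}
Let $I=\{i,\dots,i'\}$ with $R\le i\le i'\le T$. Let
$V_I=\sum_{t=i+1}^{i'}\|u_t-u_{t-1}\|$, and let $N_I$ be the number of rounds of $I$
that are outliers or belong to $\mathcal F$. Then
\[
\sum_{t\in I\text{ clean and near}}a_t
\le88R^4\iota+8R^2N_I+\frac{8|I|V_I^2}{R^2}.
\]
\end{lemma}

\begin{proof}
Consider expert $(i,j)$, whose rate is $\eta=1/(9R^4)$. Let $t_1<\dots<t_M$ be the
near rounds of $I$; we may assume $M\ge1$. These are exactly the rounds of $I$ in
which the expert's point is updated. Let $x_n$ and $x_{n+1}$ be its point before and
after the update of round $t_n$. Write $h_n=h_{t_n,j}$ and $\bar u_n=u_{t_n}$. In a
near round,
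\begin{equation}\label{eq:near}
\|z_t\|\le1+2R\le3R,\qquad\|x-\theta_t\|\le3R\quad\text{for all }x\in\Theta_j .
\end{equation}
Fix $N\in[M]$. We derive three inequalities for the first $N$ near rounds.

\emph{Step 1: the learner against the expert.}
In an active round put $b_t=\inner{z_t}{\theta_t-x}$, where $x$ is the expert's
current point. Lemma~\ref{lem:tilt}(a) gives $b_t\ge-1-R^2/4\ge-R^2/2$, and in
particular $\eta b_t\ge-1/2$. In a far round, \eqref{eq:logs} gives
$\eta^{-1}\log(1+\eta b_t)\ge-R^2$. In round $t=t_n$, \eqref{eq:logs} and
\eqref{eq:near} give
\[
\eta^{-1}\log(1+\eta b_t)\ge b_t-\eta b_t^2
\ge b_t-R^{-2}\|\theta_t-x_n\|^2=-h_n(x_n).
\]
After round $t_N$ the expert's weight is at most $1$. So the sum of
$\log(1+\eta b_t)$ over the active rounds in $[i,t_N]$ is at most
$\log(4i^3)\le3\iota$. Hence
\begin{equation}\label{eq:one}
-\sum_{n\le N}h_n(x_n)\le27R^4\iota+R^2\,|\{t\in I:t\text{ is far}\}| .
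\end{equation}

\emph{Step 2: the expert against the minimizers.}
By \eqref{eq:near} and $R\ge2$, we have $\|\nabla h_n(x_n)\|\le3R+6/R\le9R/2$. The
step size is $R^2/(2n)$ and projection is nonexpansive, so
\begin{align*}
h_n(x_n)-h_n(\bar u_n)
&=\inner{\nabla h_n(x_n)}{x_n-\bar u_n}-R^{-2}\|x_n-\bar u_n\|^2\\
&\le\frac{n-1}{R^2}\|x_n-\bar u_n\|^2-\frac n{R^2}\|x_{n+1}-\bar u_n\|^2
+\frac{6R^4}n .
\end{align*}
Define
\[
y_0=0,\qquad y_n=\frac{\sqrt n}R\|x_{n+1}-\bar u_n\|,\qquad
Y=\max_{n\in[M]}y_n,\qquad \zeta=\frac{\sqrt{|I|}\,V_I}R .
\]
Let $\zeta_1=0$, and let $\zeta_n=\sqrt{n-1}\,\|\bar u_n-\bar u_{n-1}\|/R$ for
$n\ge2$. Then $\sum_n\zeta_n\le\zeta$. By the triangle inequality,
\[
\frac{n-1}{R^2}\|x_n-\bar u_n\|^2\le(y_{n-1}+\zeta_n)^2
\le y_{n-1}^2+2Y\zeta_n+\zeta_n^2 .
\]
Summing over $n\le N$ gives
\begin{equation}\label{eq:two}
\sum_{n\le N}\big(h_n(x_n)-h_n(\bar u_n)\big)+y_N^2\le6R^4\iota+2Y\zeta+\zeta^2 .
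\end{equation}

\emph{Step 3: the surrogate at the minimizers.}
If $t_n$ is clean, Lemma~\ref{lem:tilt}(b) and $R\ge2\Lambda$ give
\[
-h_n(\bar u_n)=a_{t_n}-R^{-2}\|\theta_{t_n}-\bar u_n\|^2\ge\tfrac34a_{t_n}\ge0 .
\]
If $t_n$ is an outlier, Lemma~\ref{lem:tilt}(a) and \eqref{eq:near} give
$-h_n(\bar u_n)\ge-1-D^2/4-9\ge-3R^2$.

\emph{Step 4: combining the bounds.}
Put $E=33R^4\iota+3R^2N_I$. The far rounds and the near outliers of $I$ together
number at most $N_I$. Adding \eqref{eq:one} to \eqref{eq:two} and using Step~3, we
get, for every $N\in[M]$,
\[
\frac34\sum_{n\le N:\ t_n\text{ clean}}a_{t_n}+y_N^2
\le E+2Y\zeta+\zeta^2\le E+\frac{Y^2}2+3\zeta^2 .
\]
Choosing $N$ with $y_N=Y$ shows that $Y^2/2\le E+3\zeta^2$. Choosing $N=M$ then
bounds the sum in the lemma by $\frac43(2E+6\zeta^2)$, which is the claimed
expression.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tilt}}

\begin{proof}
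A clean idle round has a zero subgradient, so $\Delta_t=0$. In every other clean
round, $\Delta_t\le Ka_t$ by Lemma~\ref{lem:tilt}(b). It remains to bound the sum of
$a_t$ over these rounds.

By Lemma~\ref{lem:far}, the blocked and far rounds contribute at most
$R^4+100(1+D)k\le R^4+25R^2k$. By \eqref{eq:near}, the near rounds with $t<R$
contribute at most $9R^3\le5R^4$. If $T<R$, no other rounds remain.

Suppose $T\ge R$ and $V>0$, and put $\varepsilon=R^2(\iota V/T)^{1/3}$. Going from
left to right, split $\{R,\dots,T\}$ into maximal intervals with
$V_I\le\varepsilon$. Each interval except the last, together with the step that
follows it, has path length above $\varepsilon$. These sets of steps are disjoint, so
there are at most $1+V/\varepsilon$ intervals. Lemma~\ref{lem:far} gives
$\sum_IN_I\le101k$. By Lemma~\ref{lem:interval}, the clean near rounds with $t\ge R$
contribute at most
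\[
88R^4\iota\Big(1+\frac V\varepsilon\Big)+808R^2k+\frac{8T\varepsilon^2}{R^2}
=88R^4\iota+96R^2T^{1/3}(\iota V)^{2/3}+808R^2k .
\]
If $V=0$, a single interval gives the same bound. Adding all contributions,
\[
\regret_T\le K\big(94R^4\iota+96R^2T^{1/3}(\iota V)^{2/3}+833R^2k\big).
\]
The theorem follows because $R<4\Lambda$.
\end{proof}

\section{The Path Term with One Gradient per Round}\label{app:classical}

The following bound involves no outliers. It repeats the resisting oracle of
\citet{nemirovski1983} on consecutive blocks. We include it only to assess
Theorem~\ref{thm:tilt}, and do not claim it as new.

\begin{proposition}
Let $\Theta=\real^d$ with $d\ge2T$, and let $G>0$, $L\ge m$ and $0<V\le GT/m$.
Consider a deterministic learner that observes only $f_t(\theta_t)$ and one
subgradient at $\theta_t$. There are a $(G/(2m),V,0)$-instance and a choice of
subgradients for which
\[
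\regret_T\ge\tfrac1{16}\,G^{4/3}m^{-1/3}\,T^{1/3}V^{2/3}.
\]
\end{proposition}

\begin{proof}
Put $\gamma=G/2$, $x=(mV/G)^{2/3}T^{1/3}\le T$, $H=\lceil x/2\rceil$ and
$n=\lfloor T/H\rfloor\ge T/(2H)$. On each of $H$ consecutive blocks of length $n$,
use a fixed loss
\[
f(\theta)=\gamma\max_{i\le n}\inner{v_i}\theta+\frac m2\|\theta\|^2
+\frac{\gamma^2}{2mn},
\]
where the orthonormal vectors $v_1,\dots,v_n$ depend on the block. Any leftover
rounds repeat the last loss. The minimizer is $-\frac\gamma{mn}\sum_iv_i$. Its norm
is $\gamma/(m\sqrt n)$ and its value is zero. Every subgradient has norm at most
$\gamma+m\|\theta\|\le G+m\|\theta-\theta^*\|$, so \eqref{eq:growth} holds.

After the $i$th action of a block, choose $v_i$ orthogonal to the first $i$ actions of
the block and to $v_1,\dots,v_{i-1}$. This is possible because $d\ge2n$. The $i$th
action is then orthogonal to $v_i,\dots,v_n$. Its maximum is therefore nonnegative and
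is attained at an index at most $i$. So the value and a subgradient can be reported
consistently with all later choices, and the round costs at least $\gamma^2/(2mn)$.

The total regret is at least $H\gamma^2/(2m)\ge xG^2/(16m)$, which is the claimed
bound. If $H=1$, the path length is zero. If $H\ge2$, then $H-1\le x/2$ and $H\le x$,
so the path length is at most
\[
\frac{(H-1)G}{m\sqrt n}\le\frac Gm\cdot\frac x2\sqrt{\frac{2x}T}=\frac V{\sqrt2}.
\qedhere
\]
\end{proof}

\end{document}
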